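# Clustering using Approximate Nearest Neighbour Oracles and Random Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

Ullah, Lang, Arora and Braverman (2023) showed that a constant-factor bicriterion solution for $k$-median can be computed on a stream using only an approximate nearest neighbour (ANN) oracle on $O(k\log(n/k))$ points, with worst-case update time proportional to that of the oracle. We give a short, self-contained proof of their theorem. Each point receives an independent random radius, and this turns $k$-median into a $k$-center problem that a deterministic doubling algorithm solves. Online facility location, which underlies the earlier proofs, is not used. The argument holds under the approximate triangle inequality, so it also covers $k$-means.

## 1 Introduction

A streaming algorithm reads its input once and remembers only a small part of it. For clustering, it typically stores a few candidate centers and spends most of its time comparing new points with them. Ullah et al. (2023) proved that a black-box ANN oracle can perform these comparisons at a constant-factor loss in the $k$-median cost.

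Their proof controls a sum of distances along a random process whose state depends on its earlier coin tosses. Streaming $k$-center is much easier to analyse, since the pigeonhole principle and the triangle inequality suffice. This suggests a question: *can the guarantee for $k$-median be deduced from the elementary argument for $k$-center?* We show that it can, in three steps.

1. We attach a random radius to each point. Any set of centers that serves each point within a suitable multiple of its radius then has small $k$-median cost (Lemma 1). This is a statement about the input alone.
2. We find such a set with a deterministic streaming routine that makes $O(1)$ oracle calls per point (Lemma 2).
3. We combine the two to obtain the main theorem of Ullah et al. (2023), including its high probability guarantee and its worst-case update time. The same two lemmas reduce the number of centers to $O(k)$.

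### 1.1 Prior Work

Charikar et al. (2003) built a streaming $k$-median algorithm from the online facility location (OFL) algorithm of Meyerson (2001), run in phases of increasing facility cost. Braverman et al. (2011) reduced the space to $O(k\log n)$ through a high probability analysis of OFL. Lang (2017) obtained worst-case update time by compressing the weighted centers between phases. Ullah et al. (2023) adapt the last two works to ANN oracles. These are the closest results to ours, and Lang's is the simplest earlier argument we know. OFL also underlies the recent adaptively robust algorithm of Cohen et al. (2026).

Several of our ideas are borrowed. Our deterministic routine is a batched form of the doubling algorithm for $k$-center of Charikar et al. (2004). Its pruning step, which two-colours a nearest neighbour forest and uses the result to raise the threshold, comes from Lang (2017). Treating $k$-center with unequal radii in order of radius goes back to Plesník (1987).

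Comparing a distance with a uniformly random threshold is Meyerson's opening rule. Random rescaling that relates a sum to its largest rescaled terms appears in precision sampling (Andoni et al., 2011). Frahling and Sohler (2005) tie sampling rates to distance scales in Euclidean clustering. What we add is the reduction in Lemma 1, which we have not seen elsewhere, and the proof that it makes possible.

### 1.2 Overview of results

The following is Theorem 1 of Ullah et al. (2023), in the generality of their Theorem 4. Definitions are in Section 2, and $\log(n/k)$ is understood to be at least $1$.

**Theorem 1** ($k$-median clustering). *Consider a stream of $n$ points from an $\alpha$-metric space with $\alpha=O(1)$, accessed through an $O(1)$-approximate ANN oracle with query time $q(\cdot)$, update time $u(\cdot)$ and space $s(\cdot)$. For some $m=O(k\log(n/k))$, there is a one-pass algorithm with space $O(s(m))$ and worst-case update time $O(q(m)+u(m))$ that, with probability $1-1/\mathrm{poly}(n)$, finds $O(m)$ centers of cost $O(\mathsf{OPT})$. A final step reduces them to an $[O(1),O(1)]$-bicriterion solution, within the same space and in total time $O(n(q(m)+u(m)))$.*

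As in the original, the streaming part keeps $O(k\log(n/k))$ centers, and their number is reduced after the stream ends. Theorem 2 gives the streaming part with explicit constants, and Corollary 1 gives the final step.

The idea is as follows. Give each point $x$ a radius $r(x)$ that is roughly uniform in $[0,1]$, and ask for a center within distance $F\,r(x)$ of every $x$, where $F\approx\mathsf{OPT}/k$. The optimal centers violate only about $\mathsf{OPT}/F\approx k$ of these demands, so few centers can satisfy them all. Conversely, an optimal cluster of $N$ points contains a point of radius about $1/N$. Satisfying that point puts a center within about $F/N$ of the cluster, so the whole cluster pays an extra cost of about $F$. Over $k$ clusters this is about $\mathsf{OPT}$.

Table 1 shows what this replaces.

| Task | Proofs through OFL | This proof |
|---|---|---|
| Bound the number of centers | Rings around optimal centers, and a count of adaptive openings | Pigeonhole principle |
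| Bound the cost with high probability | Tail bound for the cost paid before each ring has a facility | Chernoff bounds for independent indicators |
| Carry centers across phases | Compare weighted instances with the original one | One triangle inequality |
| Reduce to $O(k)$ centers | An external offline approximation algorithm | The same two lemmas |

Table 1: The ingredients of the two approaches.

**Applications.** The dependence on the oracle is unchanged. Hence the $k$-median bounds that Ullah et al. (2023) derive for cover trees, navigating nets and hashing follow in the same way.

## 2 Preliminaries and definitions

**$\alpha$-metric spaces and clustering.** For $\alpha\ge1$, an $\alpha$-metric on $\mathcal X$ is a symmetric function $\rho\ge0$ with $\rho(x,x)=0$ and $\rho(x,y)\le\alpha(\rho(x,v)+\rho(v,y))$ for all $x,y,v$. Metrics have $\alpha=1$, which gives $k$-median. Squared metrics have $\alpha=2$, which gives $k$-means.

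The stream $P$ is fixed in advance and has known length $n\ge k$. Its points are distinct items even when their locations coincide. We write
$$\rho(x,Q)=\min_{y\in Q}\rho(x,y),\qquad \mathsf{COST}(P,Q)=\sum_{x\in P}\rho(x,Q).$$
Fix an optimal set $O=\{o_1,\dots,o_k\}\subseteq\mathcal X$, and let $\mathsf{OPT}$ be its cost. A $[\lambda,\kappa]$-*bicriterion solution* is a set of at most $\kappa k$ centers of cost at most $\lambda\,\mathsf{OPT}$.

**Approximate Nearest Neighbour Oracles.** We use the oracle model of Ullah et al. (2023).

**Definition 1** (ANN oracle). *A $c(\eta)$-ANN oracle stores a set $S$ under insertions. On a query $x$, it returns a point $y\in S$ and the value $\rho(x,y)$. The answer is* correct *if $\rho(x,y)\le c(\eta)\rho(x,S)$, and each answer is correct with probability at least $1-\eta$. Queries take time $q(|S|)$, insertions take time $u(|S|)$, and the space is $s(|S|)$.*

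As usual, a point or a number occupies one word, and $q,u,s$ are nondecreasing with $q,u\ge1$ and $s(m)\ge m$. We keep only one oracle structure at a time and never delete a point from it.

**Random radii.** For a failure probability $\delta\in(0,1)$, set
$$z=k+\lceil\ln(4/\delta)\rceil,\qquad L=\lceil\log_2(n/k)\rceil,\qquad F=\mathsf{OPT}/z .$$
The value $F$ appears only in the analysis. For each $x\in P$, draw $U_x$ independently and uniformly from $[0,1]$. The *radius* $r(x)$ is the smallest of $1,\frac12,\dots,2^{-L}$ that is at least $U_x$. Thus
$$U_x\le r(x)\le\min\{1,\;2U_x+k/n\}.\tag{1}$$

**Definition 2** (Covering). *A set $Q$ $t$-covers $x$ if $\rho(x,Q)\le t\,r(x)$. An* outlier *is a point of $P$ that $O$ does not $F$-cover.*

## 3 Streaming $k$-median Clustering

This section presents the algorithm and its guarantees. The proofs are in Appendix B. The first lemma reduces clustering to covering.

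**Lemma 1** (Reduction). *With probability at least $1-2e^{-z}$ over the radii, both of the following hold.*

*(a) There are at most $3z$ outliers.*

*(b) For every $t\ge F$ and every set $Q$ that $t$-covers all but at most $3z$ points of $P$, the sum of $\rho(x,Q)$ over the $t$-covered points is at most $34\alpha^2tz$.*

Algorithm 1 computes a cover. It compares a point only with earlier points of the same *class*. For the main theorem, the classes are the $L+1$ possible radii. A new point is dropped if its distance to a stored point, divided by its radius, is found to be at most a threshold $f$. When too many points are stored, some are merged into their parents and $f$ increases.

---

**Algorithm 1** Streaming cover

---

```
Input: integer K, a stream of points with radii and classes, an ANN oracle
 1: C ← ∅, f ← 0
 2: for each batch B of K consecutive points (the last may be shorter) do
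 3:     for each class do                                          ▷ scan
 4:         start an empty oracle structure
 5:         for each x in C ∪ B of this class, in stream order do
 6:             p(x) ← the oracle's answer to x;  g(x) ← ρ(x, p(x)) / r(x)
                (if the structure is empty, x is a root and g(x) ← ∞)
 7:             if x ∈ B and g(x) ≤ f then discard x
 8:             else insert x into the structure
 9:     add the remaining points of B to C
10:     if |C| ≥ 5K then                                           ▷ prune
11:         A ← the 4K points of C with smallest g;  τ ← max of g on A
12:         discard from C some 2K points of A whose depths in the
                forest x → p(x) have the same parity
13:         f ← max(2αf, τ)
Output: C
```

---

**Lemma 2** (Covering). *After each round of Algorithm 1, $|C|<5K$. Suppose further that:*

- *all oracle answers are $c$-approximate;*
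- *within each class, the radii are nondecreasing along the stream;*
- *the stream can be partitioned into at most $K$* cells, *each inside one class, such that $\rho(x,y)\le D\,r(x)$ whenever $y$ precedes $x$ in the same cell.*

*Then after each round, every processed point $x$ has a representative $x'\in C$ in its class with $\rho(x,x')\le4\alpha^2cD\,r(x)$.*

The algorithm knows neither the cells nor $D$. Together, the two lemmas give the main theorem.

**Theorem 2.** *Let $K=k(L+1)+3z$ and $c=c(\delta/(24n))$. Run Algorithm 1 on $P$ with the random radii as classes. It can be implemented with worst-case update time $O(q(6K)+u(6K))$, space $s(6K)+O(K)$ and at most $6n$ queries, so that it ends with a set $S\subseteq P$ of fewer than $7K$ points. With probability at least $1-\delta$,*
$$\mathsf{COST}(P,S)\le272\,\alpha^5c\cdot\mathsf{OPT}.$$

The approximation factor depends on $\delta$ only through the oracle. Since $\ln n=\ln k+\ln(n/k)\le k(L+1)$, taking $\delta=1/\mathrm{poly}(n)$ gives $K=O(k\log(n/k))$. This is the streaming part of Theorem 1.

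**Extensions: fewer centers.** Once the stream has ended, we can run Algorithm 1 again on the stored points, sorted by radius and treated as a single class. This leaves $O(k+\log(1/\delta))$ centers. When $k$ is small, we can then afford to try all their $k$-subsets.

**Corollary 1.** *In the setting of Theorem 2, with probability at least $1-\delta$ and within the same space, one can compute after the stream:*

*(a) fewer than $20z$ centers of cost at most $544\alpha^6c\cdot\mathsf{OPT}$, using $O(K)$ oracle calls and other operations;*

*(b) at most $k$ centers of cost $\alpha^{O(1)}\cdot O(c\,\mathsf{OPT})$, using $\binom{20z}{k}\mathrm{poly}(K)$ oracle calls and other operations.*

*For $\delta=1/\mathrm{poly}(n)$ and every $k$, one of the two gives $O(k)$ centers using $O(n)$ oracle calls and other operations.*

This completes Theorem 1. The proof is in Appendix C.

## 4 Conclusion

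Independent random radii reduce streaming $k$-median with an ANN oracle to a deterministic covering problem. This proves the main theorem of Ullah et al. (2023) without online facility location. We do not reprove their separate results on coresets. We also do not recover the running time of their Corollary 2 for extracting exactly $k$ centers, since our Corollary 1(b) is exponential in $k$. Theorem 1 uses that step only when it takes $O(n)$ operations.

## A Additional Preliminaries

We use two standard facts. First, the $i$ smallest of $m$ numbers can be found in $O(m)$ worst-case time (Blum et al., 1973).

Second, let $N$ be a sum of independent indicators with means $p_i$, and let $\mu=\sum_i p_i$. Then $\mathbb E\,2^{N}=\prod_i(1+p_i)\le e^{\mu}$ and $\mathbb E\,2^{-N}=\prod_i(1-p_i/2)\le e^{-\mu/2}$. Markov's inequality gives the Chernoff bounds
$$\Pr[N\ge3z]\le8^{-z}e^{\mu},\qquad \Pr[N\le3z]\le8^{z}e^{-\mu/2}.\tag{2}$$

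## B Streaming $k$-median Clustering

We first derive the theorem from the two lemmas, and then prove the lemmas.

**Proof of Theorem 2.** *Resources.* A round handles fewer than $6K$ points, with one query and at most one insertion for each. Grouping by class, computing depths and selecting $A$ take $O(K)$ time. We spread this work evenly over the arrivals of the next batch, which gives the stated update time and space.

At the end of the stream, let $S$ consist of the set $C$ from the last completed round and the at most $2K$ unprocessed points. Then $|S|<7K$. Every round after the first follows a full batch and queries fewer than $5K$ old points. So there are at most $6n$ queries, even if all rounds are completed.

*Cost.* Except with probability $2e^{-z}+6n\cdot\delta/(24n)\le3\delta/4$, the conclusions of Lemma 1 hold and all oracle answers are correct. Assume this.

Make each outlier a cell of its own, and group the other points by their radius and their nearest center in $O$. By Lemma 1(a), there are at most $3z+k(L+1)=K$ cells. Two points $x,y$ of a cell are both within $F\,r(x)$ of one center, so $\rho(x,y)\le2\alpha F\,r(x)$.

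Lemma 2 with $D=2\alpha F$ now shows that $S$ $R$-covers every point, where
$$R=8\alpha^3cF .$$
By Lemma 1(b), $\mathsf{COST}(P,S)\le34\alpha^2Rz=272\alpha^5c\cdot\mathsf{OPT}$. $\square$

**Proof of Lemma 1.** Let $a_x=\rho(x,O)/F$, with $a_x=0$ if $F=0$. Then $\sum_xa_x\le z$.

(a) By (1), an outlier has $U_x<a_x$, so the expected number of outliers is at most $z$. By (2), part (a) fails with probability at most $(e/8)^z\le e^{-z}$.

(b) Let $P_j$ be the cluster of $o_j$ and let $n_j=|P_j|$. We ignore empty clusters. For integers $0\le b_j\le n_j$ with $\sum_jb_j=15z$, define
$$N_b=\sum_j\bigl|\{x\in P_j:\ U_x+a_x<b_j/n_j\}\bigr| .$$
This is a sum of independent indicators with mean at least $\sum_jb_j-\sum_xa_x\ge14z$. There are at most $\binom{15z+k-1}{k-1}\le\binom{16z}{z}\le(16e)^z$ vectors $b$. By (2) and a union bound, we have $N_b>3z$ for all of them, except with probability $(16e\cdot8e^{-7})^z\le e^{-z}$. Assume this.

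Given $t$ and $Q$, let $\theta_j$ be the minimum of $1$ and the values $U_y+a_y$ over the $t$-covered points $y\in P_j$. We claim that
$$\sum_jn_j\theta_j<16z.$$
Otherwise $\sum_j\lfloor n_j\theta_j\rfloor\ge16z-k\ge15z$, so some vector $b$ has $b_j/n_j\le\theta_j$ for all $j$. Every point counted by $N_b$ is then uncovered. There are more than $3z$ such points, which is a contradiction.

Now let $x\in P_j$ be covered. If $\theta_j<1$, then it is attained at a covered point $y$. Going from $x$ to $o_j$, then to $y$, then to $Q$, and using (1) and $F\le t$, we get
$$\rho(x,Q)\le\alpha Fa_x+\alpha^2\bigl(Fa_y+t\,r(y)\bigr)\le\alpha t\,a_x+\alpha^2t\,(2\theta_j+k/n).$$
If $\theta_j=1$, the final bound still holds, because $\rho(x,Q)\le t$. Summing over the covered points gives at most $\alpha tz+\alpha^2t(32z+k)\le34\alpha^2tz$. $\square$

**Proof of Lemma 2.** *Size.* If a round starts with $|C|<5K$, then $|C|<6K$ after line 9. A pruning, if one occurs, leaves $|C|<4K$. Hence every round ends with $|C|<5K$.

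*The threshold satisfies $f\le2\alpha cD$.* If the structure contains a point of the cell of $x$ when $x$ is queried, then
$$g(x)\le cD.\tag{3}$$
Consider a pruning. At most $K$ points of $C$ have no earlier point of their cell in $C$. So at least $4K$ points of $C$ satisfy (3), and $\tau\le cD$.

Moreover, since the previous pruning (or the start), more than $K$ points have joined $C$ under the current value of $f$, and none has left. Two of them share a cell. When the later one, $x$, joined, line 7 and (3) gave $f<g(x)\le cD$. Line 13 therefore sets $f$ to at most $2\alpha cD$.

*Representatives.* Initially $x'=x$. Whenever $x'$ is discarded, we replace it by its parent $p(x')$. This parent remains stored. In line 7 it is in the structure. In line 12 it exists because $g(x')\le\tau<\infty$, and it survives because its depth has the other parity. A parent is an earlier point of the same class, so $x'$ stays in the class of $x$ and $r(x')\le r(x)$.

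We claim that $\rho(x,x')\le2\alpha f\,r(x)$ throughout. Line 7 preserves this, because a point discarded there represents only itself. If line 12 discards $x'$, then
$$\rho(x,p(x'))\le\alpha\bigl(2\alpha f\,r(x)+\tau\,r(x')\bigr)\le2\alpha\max(2\alpha f,\tau)\,r(x),$$
which is the claim for the new value of $f$. The claim persists for all other points because $f$ never decreases. Combining it with $f\le2\alpha cD$ proves the lemma. $\square$

## C Reducing the number of centers

**Proof of Corollary 1.** Complete the remaining rounds, and assume the event in the proof of Theorem 2. Every $x\in P$ then has a representative $x'\in C$ with $r(x')=r(x)$ and $\rho(x,x')\le R\,r(x)$.

(a) Bucket sort $C$ by nondecreasing radius. Run Algorithm 1 on it, as a single class, with parameter $k+3z$ in place of $K$. The output $C'$ has fewer than $5(k+3z)\le20z$ points. The run makes at most $6n$ queries, which adds at most $\delta/4$ to the failure probability.

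As cells, take the individual outliers and the non-outliers of each optimal cluster. If $y$ precedes $x$ in a cell, then $\rho(x,y)\le\alpha F(r(x)+r(y))\le2\alpha F\,r(x)$. By Lemma 2, $C'$ $R$-covers $C$, and hence it $2\alpha R$-covers $P$. Lemma 1(b) bounds its cost by $68\alpha^3Rz=544\alpha^6c\cdot\mathsf{OPT}$.

(b) We may assume $|C'|>k$. During the stream, keep a count of the points represented by each stored point. When a point is discarded, its count is added to that of its parent.

For a $k$-subset $Q\subseteq C'$ and $t\ge0$, let $V=\{x\in P:\rho(x',Q)>t\,r(x')\}$. Say that $Q$ *passes at* $t$ if
$$|V|\le3z\qquad\text{and}\qquad\sum_{x\in V}\rho(x',Q)\le tz .$$
Passing is preserved when $t$ increases. The least $t$ at which $Q$ passes can be computed from the counts by sorting the ratios $\rho(y,Q)/r(y)$ for $y\in C$, since $V$ changes only at these values. This takes $\mathrm{poly}(K)$ operations and $O(K)$ space, where an exact distance is obtained by querying a one-point structure. We return the $Q$ whose least $t$ is smallest.

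First we show that some subset passes at a small value of $t$. Let $Q^*$ be a $k$-subset of $C'$ that contains a nearest point of $C'$ to each $o_j$. For $x\in P_j$,
$$\rho(x,Q^*)\le\alpha\rho(x,o_j)+\alpha\rho(o_j,C')\le2\alpha^2\rho(x,O)+\alpha^2\rho(x,C').$$
Since $\rho(x,C')\le2\alpha R\,r(x)$ and $\rho(x,x')\le R\,r(x)$, it follows that
$$\rho(x',Q^*)\le\lambda\bigl(\rho(x,O)+F\,r(x)\bigr),\qquad\text{where }\lambda=24\alpha^7c .$$
At $t_0=4\lambda F$, the set $V$ of $Q^*$ therefore contains only outliers. Its sum is at most $\lambda(\mathsf{OPT}+3zF)=t_0z$. So $Q^*$ passes at $t_0$.

Hence the returned set $Q$ also passes at $t_0$. Let $V$ now be its set at $t_0$. The points of $V$ cost at most $\alpha(3zR+t_0z)$ in total. All other points are $\alpha(R+t_0)$-covered, so by Lemma 1(b) they cost at most $34\alpha^3(R+t_0)z$. The total is $O(\alpha^{10}c\cdot\mathsf{OPT})$.

Finally, let $\delta=n^{-\gamma}$ for a constant $\gamma>0$, and let $\varepsilon\in(0,1]$ be a small constant. If $k\ge\varepsilon\ln n$, then $z=O(k)$ and $K=O(n)$, so part (a) suffices. Otherwise $K=O(\log^2n)$ and $20z\le M\ln n$, where $M$ depends only on $\gamma$. For $\varepsilon$ small enough,
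$$\binom{20z}{k}\le\Bigl(\frac{eM\ln n}{k}\Bigr)^k\le(eM/\varepsilon)^{\varepsilon\ln n}\le\sqrt n .$$
Part (b) then uses $\sqrt n\,\mathrm{polylog}(n)=O(n)$ oracle calls and other operations. $\square$
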